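# Language Generation with Stochastic Replay: A Scaling Law for Model Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A released generative model stays in use, and its samples enter later training corpora unlabeled and in unknown amounts. Racca, Valko and Sanyal showed that if an adversary selects these samples, proper generation fails already for four languages. They asked what happens when the samples are random.

We answer this question and determine the price of such replay. Consider the distributions within a constant factor of an arbitrary base distribution, and let $V(n)$ be the order of the number of distinct strings in $n$ samples. Suppose that $m$ clean examples precede the first release. Up to powers of $\log V(n)$, the optimal excess log-loss of a proper generator at effective sample size $n$ is
$$\frac{V(n)}{n}+\frac{V(m)}{m}\cdot\frac1{V(n)} .$$
The first term is the loss without replay. Under Heaps' law $V(n)\asymp n^h$, replay therefore changes the scaling exponent from $1-h$ to $\min\{h,1-h\}$, even if 99% of the data is human. The optimal generator is randomized, and no deterministic generator converges at all.

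We also show that every countable family of languages can be properly generated in the limit, with convergence to an arbitrary human distribution, exactly when the guaranteed human shares $a_t$ satisfy $\sum_t a_t^2=\infty$.

## 1 Introduction

A language model does not disappear when its successor is released. It keeps producing text, and that text reaches the corpora on which later models are trained. The resulting degradation is known as *model collapse* (Shumailov et al., 2024). Most of its theory either analyzes a particular training rule or assumes that the synthetic share of the data is known. Neither approach tells us what the best algorithm can do when it does not know which examples are synthetic, or how many.

Racca, Valko and Sanyal (2026) studied this feedback within *language generation in the limit* (Kleinberg and Mullainathan, 2024). In their *proper* setting, the generator releases a hypothesis in each round, and an adversary may feed back any string supported by an earlier release. They proved that four languages suffice to defeat every deterministic generator. They suggested that drawing the replayed string at random might remove the obstruction. They also left open the power of randomized generators and the effect of replay on breadth.

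We study this *stochastic replay* model. Hypotheses are distributions over strings. Each example is drawn from a mixture of the human distribution and all earlier releases. The mixture weights are hidden and adaptive, subject only to a lower bound on the human share.

> **Question.** If old releases keep contributing samples in unknown amounts, can a generator still converge to the human distribution, and how fast?

We show that the answer is governed by the growth of the vocabulary $V(n)$. A generator can hide a random pattern inside the statistical error of each release. Every distinct string in the corpus then gives one noisy measurement of that release's share. The shares can thus be estimated to within about $V(n)^{-1/2}$ and subtracted. We prove that no proper generator improves on the resulting loss. Heavy tails, which slow down learning from clean data, are therefore what protects a generator from replay. Table 1 lists some consequences.

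**Table 1.** Optimal worst-case excess log-loss after $t$ rounds.

| Base distribution | $V(n)$ | No replay | Replay, randomized (4.1, 5.1) | Replay, deterministic (7.1) |
|---|---|---|---|---|
| $q(x)\asymp x^{-1/h}$, $\frac12\le h<1$ | $n^h$ | $t^{-(1-h)}$ | $t^{-(1-h)}$ | no convergence |
| $q(x)\asymp x^{-1/h}$, $0<h<\frac12$ | $n^h$ | $t^{-(1-h)}$ | $t^{-h}$ | no convergence |
| Geometric | $\log n$ | $(\log t)/t$ | $1/\log t$ | no convergence |
| Finite support | $1$ | $1/t$ | constant | no convergence |

*The guaranteed human share is any constant in $(0,1)$, and $m$ is fixed. Rates omit constants and powers of $\log V(t)$. Numbers in parentheses refer to theorems.*

Section 2 reviews earlier work, and Section 3 defines the model. Sections 4 and 5 prove the two halves of the scaling law. Section 6 treats countable families of languages, and Section 7 treats deterministic generators. Section 8 closes with limitations and open questions.

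## 2 Related Work

**Generation with replay.** Dmitriev et al. (2026) introduced a replay adversary in online learning, and Racca et al. (2026) adapted it to generation. Li and Zhang (2026) reduced the four-language counterexample to three languages. They also characterized the finite families that a deterministic generator can properly generate under replay. In these results the adversary chooses the replayed string. We draw it at random, and we draw human examples from a distribution as in Kalavasis et al. (2025).

**Rates under recursive training.** Dohmatob et al. (2024) described collapse as a change of scaling laws for particular learners, building on the Zipf model of Hutter (2021). Wang et al. (2026) and Amin et al. (2026) obtain convergence rates when the synthetic data comes from the latest model.

The closest minimax results are those of Kanabar and Gastpar (2025), for finite alphabets and known shares. They identified the effective sample size that we use, and found that a constant human share costs only a constant factor. We show that this conclusion can fail when old releases circulate with unknown shares, and we determine when it does. Unknown shares have also been studied for classification (arXiv:2612.20411).

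**Watermarks and mixture proportions.** Adding a random pattern and detecting it by correlation is the idea of spread-spectrum watermarking (Cox et al., 1997) and of green-list watermarks (Kirchenbauer et al., 2023). Kanabar and Gastpar (2026) study recursive estimation with a watermark detector, ignoring distortion. In our model the watermark is part of the released hypothesis, and its distortion counts toward the loss.

The weight of a known component in a mixture is not identifiable without an irreducibility assumption (Blanchard et al., 2010). Section 6 enforces such a condition with random *canary* strings, a device used by Carlini et al. (2019) to measure memorization.

## 3 Setup and Results

### 3.1 Problem Setup

Let $\mathcal X$ be a countable domain and $\mathcal H$ a class of probability distributions on $\mathcal X$.

> **Proper Generation with Stochastic Replay**
>
> **Setup.** The generator knows $\mathcal H$, a seed size $m\ge1$, and floors $a_1,a_2,\ldots\in(0,1]$.
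>
> **Game.** The adversary fixes a target $p\in\mathcal H$. The generator receives a *seed* of $m$ independent samples from $p$ and releases $\hat p_0\in\mathcal H$. For $t=1,2,\ldots$:
>
> (i) The adversary picks $\alpha_t\ge a_t$ and $w_{t,0},\dots,w_{t,t-1}\ge0$ with total sum one. An example $x_t$ is drawn from $\alpha_tp+\sum_{s<t}w_{t,s}\hat p_s$.
>
> (ii) The generator sees only $x_t$ and releases $\hat p_t\in\mathcal H$.

The adversary knows the generator's algorithm and sees all past examples and releases. The generator may be randomized, and $p$ is fixed before its coins are tossed. We impose no computational restrictions.

The *effective sample size* is
$$n_t=m+\sum_{s=1}^t a_s^2 .$$
For a constant floor, $n_t\asymp t$.

Both of our generators use the same statistic. Treat the seed examples as rounds with $a_s=\alpha_s=1$, and write $\mathbf 1_x$ for the point mass at $x$. At round $t$, let $M=n_t^{-1}\sum_s a_s\mathbf 1_{x_s}$, summed over all examples so far. Its total mass $S\geq1$ is deterministic. If $P_0,\dots,P_{k-1}$ are the models released before round $t$, then
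$$M=Ap+\sum_{j<k}W_jP_j+\xi,\qquad A\ge1,\quad W_j\ge0,\quad A+\sum_{j<k}W_j=S. \tag{1}$$
Here $A=n_t^{-1}\sum_s a_s\alpha_s$. The noise $\xi=n_t^{-1}\sum_s a_s(\mathbf 1_{x_s}-\mathbb E[\mathbf 1_{x_s}\mid\text{past}])$ is a sum of martingale differences. This remains true if we condition on all of the generator's coins.

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

### 3.2 Main Definitions and Results

#### 3.2.1 The Scaling Law

**Definition 3.1 (Class and vocabulary of a base distribution).** Let $q$ be a distribution with support $\mathcal X$ and $\max_xq(x)\le\frac12$. Let $\mathcal H_q$ consist of all distributions $p$ with $\frac12q\le p\le\frac32q$. For real $n\ge1$, set
$$V(n)=\sum_x\min\{1,nq(x)\},\qquad R(n)=\frac{V(n)}n .$$

Thus $q$ prescribes the shape of the tail, and the individual probabilities must be learned. Up to constants, $V(n)$ is the expected number of distinct strings in $n$ samples from any $p\in\mathcal H_q$. The function $V$ is nondecreasing, $R$ is nonincreasing, and $V(1)=1$.

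For a function $h$ on $\mathcal X$, write $\langle h\rangle=\sum_xq(x)h(x)$ and $\|h\|^2=\langle h^2\rangle$. The members of $\mathcal H_q$ are the functions $q(1+f)$ with $|f|\le\frac12$ and $\langle f\rangle=0$. The excess log-loss $\mathrm{KL}$ lies between the squared Hellinger distance and the $\chi^2$-divergence. Hence, for two members,
$$\tfrac16\|f-f'\|^2\le \mathrm{KL}\big(q(1+f)\,\|\,q(1+f')\big)\le2\|f-f'\|^2. \tag{2}$$

If the weights in (1) were disclosed, we could subtract the replayed part, clip, and project onto $\mathcal H_q$. This gives expected loss $O(R(n_t))$, which is optimal by Lemma 5.2. So $R$ is the benchmark without replay.

> **Contribution 1.** Theorems 4.1 and 5.1 show that, when the floors are bounded away from one, the optimal loss on $\mathcal H_q$ is $R(n_t)+R(m)/V(n_t)$, up to a factor $O(\log^4(eV(n_t)))$ at constant confidence. This holds for every $q$, and one generator attains it at all times simultaneously.

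For fixed $m$ and up to these logarithms, replay is harmless exactly when $V(n)\gtrsim\sqrt n$. The two terms multiply to $R(m)/n_t$, so no base distribution allows a rate better than $t^{-1/2}$.

#### 3.2.2 Proper Generation in the Limit

We next drop the base distribution and ask for a guarantee against hallucination.

**Definition 3.2 (Proper generatability with stochastic replay).** For a family $\mathcal L$ of infinite languages, let $\mathcal H_{\mathcal L}$ consist of all distributions whose support belongs to $\mathcal L$. A generator for $\mathcal H_{\mathcal L}$ *properly generates $\mathcal L$ in the limit* if, for every target and adversary, almost surely $\operatorname{supp}\hat p_t\subseteq\operatorname{supp}p$ for all large $t$. It does so *without collapse* if also $\hat p_t\to p$ in total variation almost surely.

> **Contribution 2.** Theorem 6.1 shows that if $\sum_ta_t^2=\infty$, every countable family is properly generatable in the limit without collapse. If $\sum_ta_t^2<\infty$, some family of three languages is not properly generatable in the limit.

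#### 3.2.3 Deterministic Generators

> **Contribution 3.** Theorem 7.1 shows that both positive results fail for deterministic generators whenever the floors are bounded away from one.

## 4 A Randomized Generator with the Optimal Rate

**Theorem 4.1 (Scaling law, upper bound).** Fix $q$, $m$, the floors, and $\delta\in(0,1)$. Let $\Lambda(n)=\log(eV(n)/\delta)$. There is a randomized generator for $\mathcal H_q$ such that, for every target and adversary, with probability at least $1-\delta$,
$$\mathrm{KL}(p\,\|\,\hat p_t)\le C\left(\Lambda(n_t)R(n_t)+\Lambda(n_t)^4\,\frac{R(m)}{V(n_t)}\right)\qquad\text{for all }t\ge0 .$$

Write $p=q(1+f)$. The generator works in stages. At stage $k$ it knows each $f(x)$ to within a radius $r_k(x)$, and it perturbs its estimate by a random sign times $r_k(x)/2$. This costs only a constant factor in the loss bound. The signs are independent of the estimation error, so correlating later data with them measures the share of release $k$.

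The difficulty is that later releases are trained on data containing these signs, and may inherit them. We choose the radii so that all inherited copies together are weaker than the original.

**Schedule.** Put
$$\rho=\min\big\{1,\,5\sqrt{\Lambda(m)R(m)}\big\},\qquad \Phi(n)=\frac{10^{10}\Lambda(n)^3}{V(n)}+\frac{25\Lambda(n)R(n)}{\rho^2},\qquad\varepsilon_k=32^{-k}.$$
Let $T_0=0$. For $k\ge1$, let $T_k$ be the first $t$ with $\Phi(n_t)\le\varepsilon_k^2$. If there is none, set $T_k=\infty$, and stage $k$ never occurs. Write $N_k=n_{T_k}$, $V_k=V(N_k)$, $\Lambda_k=\Lambda(N_k)$ and $\eta_k=5\sqrt{\Lambda_k/V_k}$.

**Radii.** Define the deterministic functions
$$b_k=5\sqrt{\frac{\Lambda_k}{N_k\,q}},\qquad u=\min\{1,\rho+b_0\},\qquad s_k=\varepsilon_ku+b_k,\qquad r_k=\begin{cases}s_k&\text{where }s_k\le\frac1{16},\\ 1&\text{elsewhere.}\end{cases}$$

> **Algorithm 1 (Random Signs).** At round $T_k$, with $M$ and $S$ as in (1):
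>
> 1. Let $\omega=\min\{1,N_kq\}$. For $j<k$ and bounded $h$, define
> $$\ell_j(h)=\frac1{V_k}\sum_x\omega(x)\sigma_j(x)\frac{h(x)}{r_j(x)} .$$
> 2. Find reals $\hat W_0,\dots,\hat W_{k-1}$ with $\hat A:=S-\sum_j\hat W_j\ge1$ such that
> $$\hat f=\frac1{\hat A}\Big(\frac Mq-S-\sum_{j<k}\hat W_jz_j\Big)$$
> satisfies $|\ell_j(\hat f-c_j)|\le3\eta_k$ for all $j<k$. If there are none, set $\hat f=0$.
> 3. Clip $\hat f$ to $[-\frac12,\frac12]$ to obtain $y_k$. Set $c_k=(1-r_k)y_k$.
> 4. Draw independent uniform signs $\sigma_k(x)$. Set $\tilde z_k=c_k+\frac12r_k\sigma_k$.
> 5. Choose $\tau_k\in\{\pm\frac12\}$ with $\tau_k\langle\tilde z_k\rangle\le0$. Set $\theta_k=|\langle\tilde z_k\rangle|/(|\langle\tilde z_k\rangle|+\frac12)$ and $z_k=(1-\theta_k)\tilde z_k+\theta_k\tau_k$.
> 6. Release $P_k=q(1+z_k)$ in every round until the next stage.

After multiplication by $\hat A$, step 2 is a linear feasibility problem in $k$ variables. Steps 3–5 give $|\tilde z_k|,|z_k|\le\frac12$, $\langle z_k\rangle=0$ and $\theta_k\le\frac12$. In particular, every release lies in $\mathcal H_q$.

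The analysis has three parts. Lemma 4.2 records the properties of the radii, Lemma 4.3 controls the random terms, and Lemma 4.4 shows that the radii are valid.

**Lemma 4.2 (Schedule and radii).** The finite times $T_k$ are strictly increasing. For every stage $k$:

- (a) $\varepsilon_k\rho\le\varepsilon_ku\le r_k\le32u$ and $\|r_k\|\le48\varepsilon_k\rho$;
- (b) $\sum_{l>k}r_l\mathbf 1\{r_l<1\}\le r_k/15$ pointwise;
- (c) $V_k\ge1024^k$ and $20000\,k\eta_k\le\varepsilon_k$.

*Proof.* The function $n\Phi(n)/\Lambda(n)$ is nondecreasing, because $\Lambda(n)$, $V(n)$ and $n/V(n)$ are. Since $n_{t+1}\le2n_t$, it follows that $\Phi(n_{t+1})\ge\Phi(n_t)/2$. Also $\Phi(m)\ge1$. Hence $\Phi(N_k)>\varepsilon_k^2/2$ for every stage, which gives $T_{k+1}>T_k$. The same monotonicity gives
$$\frac{b_{k+1}^2}{b_k^2}=\frac{\Lambda_{k+1}/N_{k+1}}{\Lambda_k/N_k}\le\frac{\Phi(N_{k+1})}{\Phi(N_k)}\le\frac1{512}.$$
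Therefore $s_{k+1}\le s_k/16$. The first nonzero term of the sum in (b) is at most $r_k/16$, and each further term is smaller by a factor of at least $16$. This proves (b).

The lower bounds in (a) follow from $\rho\le u\le1$. For the upper bounds, note that $r_k\le\min\{1,16s_k\}$. Where $u<1$ we have $s_k\le s_0\le2u$, so $r_k\le32u$ everywhere. Next,
$$\|\min\{1,b_k\}\|^2\le\min\{1,\,25\Lambda_kR(N_k)\}\le\varepsilon_k^2\rho^2,$$
by the definition of $\rho$ when $k=0$ and of $T_k$ when $k\ge1$. Thus $\|u\|\le2\rho$, and $\|r_k\|\le16(\varepsilon_k\|u\|+\varepsilon_k\rho)\le48\varepsilon_k\rho$.

Part (c) is trivial for $k=0$. For $k\ge1$, we have $10^{10}\Lambda_k^3/V_k\le\varepsilon_k^2$. This gives $V_k\ge1024^k$, hence $k\le\Lambda_k$, and hence $k\eta_k\le5\sqrt{\Lambda_k^3/V_k}\le\varepsilon_k/20000$. ∎

At stage $k$, put $\zeta=\xi/q$. Then (1) becomes
$$M/q-S=Af+\sum_{j<k}W_jz_j+\zeta. \tag{3}$$

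**Lemma 4.3 (Concentration).** With probability at least $1-\delta$, the following hold at every stage $k$.

- (i) $|\zeta(x)|\le b_k(x)$ whenever $r_k(x)<1$.
- (ii) $|\ell_j(\zeta)|\le\eta_k$ for every $j<k$.
- (iii) $|\ell_j(h)|\le\eta_k\|h/r_j\|_\infty$ for every $j<k$ and every $h$ in the list
$$c_j-f,\qquad \pm\tfrac12-f,\qquad \tilde z_l-f\ \ (l<j),\qquad(\tilde z_l-f)\mathbf 1\{r_l=1\}\ \ (j<l<k).$$

*Proof.* We show that each inequality fails with probability at most $2e^{-5\Lambda_k}$.

For (i) and (ii), regard all signs as drawn in advance and condition on them. We use Freedman's (1975) inequality. It states that a sum of martingale differences, each at most $B$ in absolute value and with total conditional variance at most $v$, exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2v+2By/3))$.

Suppose that a function $\varphi$ satisfies $\|\varphi\|^2\le D$ and $\|\varphi\|_\infty\le D$. Every example has conditional law at most $\frac32q$. So the inequality applies to $\sum_x\varphi(x)\xi(x)$ with $v=3D/(2N_k)$ and $B=2D/N_k$. For $y=5\sqrt{\Lambda_kD/N_k}$, the failure probability is at most $2e^{-5\Lambda_k}$, provided $y\le1$.

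For (i), take $\varphi=\mathbf 1_x/q(x)$ and $D=1/q(x)$. Then $y=b_k(x)\le1$.

For (ii), take $\varphi=\omega\sigma_j/(V_kr_jq)$. We have $\omega\le N_kqr_j^2$: this is immediate where $r_j=1$, and elsewhere $r_j\ge b_j\ge(N_kq)^{-1/2}$. Since $\sum_x\omega(x)=V_k$ and $r_j\le1$, we may take $D=N_k/V_k$. Then $y=\eta_k\le1$.

For (iii), every listed $h$ is independent of $\sigma_j$. The first three kinds are determined before $\sigma_j$ is drawn. The last equals $(\sigma_l/2-f)\mathbf 1\{r_l=1\}$, because $c_l$ vanishes where $r_l=1$. Since $\sum_x\omega(x)^2\le V_k$, Hoeffding's inequality bounds the failure probability by $2e^{-\eta_k^2V_k/2}\le2e^{-5\Lambda_k}$.

If $r_k(x)<1$ then $N_kq(x)\ge1$, so (i) concerns at most $V_k$ strings. Stage $k$ thus involves at most $V_k+k(k+3)\le2V_k$ inequalities. By Lemma 4.2(c), the total failure probability is at most $\sum_k4V_k(\delta/(eV_k))^5\le\delta$. ∎

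Call stage $k$ *accurate* if $|y_k-f|\le r_k$ everywhere. In that case $|c_k-f|\le\frac32r_k$. Using $\theta_k\le2|\langle\tilde z_k-f\rangle|$ and Lemma 4.2(a), we obtain
$$|\tilde z_k-f|\le2r_k\le64u,\qquad\theta_k\le4\|r_k\|\le192\varepsilon_k\rho,\qquad|z_k-f|\le2r_k+\theta_k\le256u. \tag{4}$$

**Lemma 4.4 (Accuracy).** On the event of Lemma 4.3, every stage is accurate.

*Proof.* Accuracy is automatic where $r_k=1$. At stage $0$ we have $\hat f=f+\zeta$, so (i) suffices. Now let $k\ge1$, assume that all earlier stages are accurate, and write $\eta=\eta_k$.

*Step 2 of the algorithm is feasible.* By (iii), $|\ell_j(c_j-f)|\le2\eta$. By (3), the true weights give $\hat f=f+\zeta/A$. Since $A\ge1$, they satisfy the constraints by (ii).

*Every solution nearly satisfies a linear system.* Given a solution, put $\Delta_l=(W_l-\hat W_l)/\hat A$. Since $A-\hat A=-\sum_l(W_l-\hat W_l)$, equation (3) gives
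$$\hat f-f=\sum_{l<k}\Delta_l(z_l-f)+\zeta/\hat A. \tag{5}$$
The constraints imply $|\ell_j(\hat f-f)|\le5\eta$. Applying $\ell_j$ to (5) yields
$$\Big|\sum_{l<k}B_{jl}\Delta_l\Big|\le6\eta,\qquad B_{jl}:=\ell_j(z_l-f)=(1-\theta_l)\,\ell_j(\tilde z_l-f)+\theta_l\,\ell_j(\tau_l-f). \tag{6}$$

*The matrix $B$ is diagonally dominant.* By (iii), (4) and $r_j\ge\varepsilon_k\rho$, the last term in $B_{jl}$ is at most $192\eta/\varepsilon_k$ in absolute value. For the remaining term there are three cases.

- If $l=j$, then $\ell_j(\tilde z_j-f)=\frac12+\ell_j(c_j-f)\ge\frac12-2\eta$.
- If $l<j$, then $|\ell_j(\tilde z_l-f)|\le64\eta/\varepsilon_k$, by (iii), (4) and $r_j\ge\varepsilon_ku$.
- If $l>j$, the strings with $r_l=1$ contribute at most $64\eta/\varepsilon_k$ for the same reason. The other strings contribute at most $2V_k^{-1}\sum_x\omega\,r_l\mathbf 1\{r_l<1\}/r_j$. By Lemma 4.2(b), these latter contributions sum over $l>j$ to at most $2/15$.

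Since $\theta_j\le\frac12$, Lemma 4.2(c) gives
$$B_{jj}-\sum_{l\ne j}|B_{jl}|\ \ge\ \frac14-\frac2{15}-\frac{256k\eta}{\varepsilon_k}\ \ge\ \frac1{10}.$$

Apply (6) in a row $j$ that maximizes $|\Delta_j|$. It gives $\max_l|\Delta_l|\le60\eta$. Wherever $r_k<1$, equations (4) and (5), together with (i), now give
$$|\hat f-f|\le60\cdot256\,k\eta\,u+b_k\le\varepsilon_ku+b_k=r_k .$$
Clipping does not increase the error, so stage $k$ is accurate. ∎

*Proof of Theorem 4.1.* Work on the event of Lemma 4.3, and let $T_k\le t<T_{k+1}$. By Lemma 4.4, (4) and Lemma 4.2(a), we have $\|z_k-f\|\le C\varepsilon_k\rho$. Since $t<T_{k+1}$, we also have $\varepsilon_k^2<1024\,\Phi(n_t)$. By (2), the loss is at most $C\rho^2\Phi(n_t)$. The stated bound follows from $\rho^2\le25\Lambda(n_t)R(m)$. ∎

## 5 A Matching Lower Bound

We now show that both terms are necessary. It is enough for a single old release to remain in circulation.

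**Theorem 5.1 (Scaling law, lower bound).** Suppose that all floors are at most $1-\gamma$, where $\gamma>0$. For every possibly randomized generator for $\mathcal H_q$ and every $t\ge0$, there are a target and an adversary such that, with probability at least $1/3$,
$$\mathrm{KL}(p\,\|\,\hat p_t)\ge c\left(R(n_t)+\gamma^2\,\frac{R(m)}{V(n_t)}\right).$$
The adversary replays only $\hat p_0$.

Moving the target toward $\hat p_0$ while replaying $\hat p_0$ less often leaves the stream unchanged. This does not yet prove the theorem, because the target must be chosen before the random release $\hat p_0$. We therefore draw the target from a prior and show that its posterior barely changes under a small move toward any release.

Write $\Pi h=h-\langle h\rangle$, so that $\|\Pi h\|\le\|h\|$. Draw the values $g(x)$ independently, with densities
$$\nu_x(y)\propto\cos^2(4\pi y)\,e^{-mq(x)y^2/2}\quad\text{on }[-\tfrac18,\tfrac18].$$
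Set $f=\Pi g$ and $p=q(1+f)$. Then $|f|\le\frac14$, so $p\in\mathcal H_q$.

We have $-(\log\nu_x)''=\kappa+mq(x)$, where $\kappa(y)=32\pi^2/\cos^2(4\pi y)$. We need two facts:
$$\mathbb E\,\kappa(g(x))\le C,\qquad\mathbb E\|g\|^2\le R(m). \tag{7}$$
The first holds because at least half of the Gaussian weight on $[-\frac18,\frac18]$ lies in $[-\frac1{16},\frac1{16}]$, where $\cos^2(4\pi y)\ge\frac12$. For the second, integration by parts gives
$$1=\mathbb E[8\pi g(x)\tan(4\pi g(x))]+mq(x)\,\mathbb Eg(x)^2 .$$
The first expectation is nonnegative, so $\mathbb Eg(x)^2\le\min\{1,1/(mq(x))\}$. Integration by parts also shows that $\nu_x$ has Fisher information $\mathbb E\kappa(g(x))+mq(x)\le C+mq(x)$.

Let *Experiment 0* use this random target, with $x_i$ drawn from $a_ip+(1-a_i)\hat p_0$ in each round $i$. Write $\hat p_t=q(1+f_t)$ and $z=f_0$.

**Lemma 5.2 (Statistical error).** For arbitrary floors, every $t\ge0$ and every $\beta>0$, Experiment 0 satisfies
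$$\Pr\big(\|f_t-f\|^2<\tfrac12\beta^2R(n_t)\big)\le C\beta .$$

*Proof.* The argument is a variant of the van Trees inequality (Gill and Levit, 1995). Fix $x$, and condition on the generator's coins and on all coordinates of $g$ except $g(x)$. Let $J(y,X)$ be the joint density of $g(x)$ and the examples $X$ up to round $t$.

Round $i$ carries Fisher information at most $2a_i^2\|\Pi\mathbf 1_x\|^2\le2a_i^2q(x)$ about $g(x)$, and each seed example carries at most $2q(x)$. The scores of the examples are martingale differences. Adding the information of the prior gives
$$\mathbb E|\partial_y\log J|\le C\sqrt{1+n_tq(x)} .$$
Since $J$ vanishes at $y=\pm\frac18$, we have $\sup_yJ(y,X)\le\int|\partial_yJ(y,X)|\,dy$. Summing over $X$, any interval of length $\lambda$ chosen from the examples contains $g(x)$ with probability at most $C\lambda\sqrt{1+n_tq(x)}$.

Put $e(x)^2=\min\{1,1/(n_tq(x))\}$, and call $x$ *close* if $|f_t(x)-f(x)|\le\beta e(x)$. The coefficient of $g(x)$ in $f(x)$ is $1-q(x)\ge\frac12$. So closeness confines $g(x)$ to an interval of length $4\beta e(x)$, and has probability at most $C\beta$.

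The weights $q(x)e(x)^2$ sum to $R(n_t)$. By Markov's inequality, the close strings carry more than half of this weight with probability at most $C\beta$. Otherwise $\|f_t-f\|^2\ge\frac12\beta^2R(n_t)$. ∎

Now fix $t$ and $\beta\in(0,1)$, and write $n=n_t$ and $V=V(n)$. The *head* $H=\{x:nq(x)\ge1\}$ satisfies $|H|+nq(H^c)=V$. Define
$$s=\frac{\beta\gamma}{\sqrt{V+m\|z\|^2}},\qquad g'=\begin{cases}z+e^{-s}(g-z)&\text{on }H,\\ g&\text{on }H^c,\end{cases}\qquad f'=\Pi g' .$$

**Lemma 5.3 (Posterior stability).** The laws of (coins, seed, $g$) and (coins, seed, $g'$) are within $C\beta$ in total variation.

*Proof.* Condition on the coins, the seed, and $g$ outside $H$. This fixes $z$ and $s$. Let $d=|H|$, and let $F=e^\psi$ be the posterior density of $g|_H$. Extended by zero, $F$ is continuously differentiable on $\mathbb R^H$.

The density of $g'|_H$ is $F_s(y)=e^{sd}F(z+e^s(y-z))$. Put $v(y)=z|_H-y$ and $G=v\cdot\nabla\psi-d$, so that $FG=\operatorname{div}(Fv)$. A change of variables shows that $\int|\partial_sF_s|=\mathbb E_F|G|$ for every $s$. Therefore
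$$\mathrm{TV}(F_s,F)^2\le s^2\,\mathbb E_FG^2 .$$

Both $F$ and $\nabla F$ vanish on the boundary of the cube, so we may integrate by parts. Using $v\cdot\nabla G=v^\top\nabla^2\psi\,v-v\cdot\nabla\psi$ and $\mathbb E_F[v\cdot\nabla\psi]=d$, we get
$$\mathbb E_FG^2=-\mathbb E_F[v\cdot\nabla G]=d-\mathbb E_F[v^\top\nabla^2\psi\,v].$$

Extend $v$ by zero outside $H$, and let $K(x)$ count the occurrences of $x$ in the seed. Since $|v|\le1$ and $f\ge-\frac14$,
$$\begin{aligned}-v^\top\nabla^2\psi\,v&=\sum_{x\in H}\big(\kappa(g(x))+mq(x)\big)v(x)^2+\sum_xK(x)\frac{(\Pi v)(x)^2}{(1+f(x))^2}\\&\le\sum_{x\in H}\kappa(g(x))+7m\|v\|^2+8\sum_x\big(K(x)-3mq(x)\big)_+\\&\le14m\|z\|^2+Z,\end{aligned}$$
where
$$Z=\sum_{x\in H}\kappa(g(x))+14m\|g\|^2+8\sum_x\big(K(x)-3mq(x)\big)_+ .$$

We now remove the conditioning. Given $g$, the count $K(x)$ is binomial with mean $\mu\le\frac32mq(x)$. The inequality $(K-2\mu)_+\le\min\{K,(K-\mu)^2/(4\mu)\}$ gives
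$$\mathbb E\big(K(x)-3mq(x)\big)_+\le2\min\{1,mq(x)\}.$$
Together with (7) and $V(m)\le V$, this yields $\mathbb EZ\le CV$. By the choice of $s$,
$$\mathbb E\,\mathrm{TV}(F_s,F)^2\le\beta^2\big(14+(d+\mathbb EZ)/V\big)\le C\beta^2 .$$
Jensen's inequality completes the proof. ∎

*Proof of Theorem 5.1.* Let $\beta$ be a sufficiently small absolute constant. It suffices to prove the bound for each of the two terms separately. By averaging, it also suffices to use a random target. The first term follows from Lemma 5.2 and (2). If $R(n)\ge\beta^2R(m)/8$, so does the second. Assume therefore that $R(n)<\beta^2R(m)/8$.

We introduce two more experiments, both identical to Experiment 0 until $\hat p_0$ is released.

- *Experiment 1* then uses the human share $e^sa_i$ in round $i$ and otherwise replays $\hat p_0$. This is a legal adversary, since $s$ is determined by $\hat p_0$ and $e^sa_i\le e^\gamma(1-\gamma)\le1$.
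- The *hybrid* proceeds like Experiment 1, but replaces $f$ by $f'$ both in the later examples and in measuring the error. Since $|g'|\le\frac12$, the function $q(1+f')$ is a distribution.

By Lemma 5.3, the probability of any given error bound differs by at most $C\beta$ between these two experiments.

*The hybrid looks like Experiment 0.* Condition on the coins, the seed and $g$. In round $i$, the two laws are $q(1+z+a_i(f-z))$ and $q(1+z+e^sa_i(f'-z))$. Their difference is
$$q\,a_i(e^s-1)\,\Pi\big((g-z)\mathbf 1_{H^c}\big).$$
Bounding each round by its $\chi^2$-divergence, the KL divergence up to round $t$ is at most $8s^2nq(H^c)\le8\beta^2$. By Pinsker's inequality, the total variation distance is at most $2\beta$.

*The two targets are far apart.* Let $D=\|z-f\|$. By Lemma 5.2 at time $0$, (7) and Markov's inequality, with probability at least $1-C\beta$,
$$D^2\ge\tfrac12\beta^2R(m)\quad\text{and}\quad\|f\|^2\le R(m)/\beta .$$
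On this event, $q(H^c)\le R(n)\le D^2/4$ and $\|z\|^2\le6D^2/\beta^3$. Consequently,
$$\|f'-f\|=(1-e^{-s})\big\|\Pi\big((z-g)\mathbf 1_H\big)\big\|\ge\frac s2\Big(D-\sqrt{q(H^c)}\Big)\ge\frac{sD}4 .$$
Since $m=V(m)/R(m)\le V/R(m)$,
$$\|f'-f\|^2\ge\frac{\beta^2\gamma^2}{16\,(V/D^2+6m/\beta^3)}\ge\frac{\beta^5\gamma^2}{128}\cdot\frac{R(m)}V=:4\epsilon^2 .$$

On this event, $f_t$ cannot be at distance less than $\epsilon$ from both targets. Hence the probabilities of an error of at least $\epsilon$ in Experiment 0 and in the hybrid sum to at least $1-C\beta$. The same then holds for Experiments 0 and 1. For small $\beta$, one of these two probabilities is at least $1/3$, and (2) gives the second term. ∎

## 6 Proper Generation in the Limit with Stochastic Replay

We return to the question of Racca et al. (2026), in which the support of the target is unknown and hallucinations must eventually stop. Identify $\mathcal X$ with $\mathbb N$, and let $\mathcal L_3=\{\mathbb N\setminus\{i\}:i=1,2,3\}$.

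**Theorem 6.1 (Threshold for proper generation in the limit).**

- (a) If $\sum_ta_t^2=\infty$, every countable family of infinite languages is properly generatable in the limit without collapse.
- (b) If $\sum_ta_t^2<\infty$, then for every generator for $\mathcal L_3$ there are a target and an adversary such that, with probability at least $1/4$, $\operatorname{supp}\hat p_t\not\subseteq\operatorname{supp}p$ infinitely often.

Part (b) includes the floors $a_t=1/t$. For these, every string of the target almost surely appears infinitely often as a human example. So random replay together with a full enumeration of the target is still insufficient.

For (a), each release puts a little mass on randomly chosen canary strings from its own language. The Witness Protection algorithm of Racca et al. withholds certain strings, so that seeing one certifies human origin. Canaries work in the opposite direction: their frequency measures how often a release was replayed.

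*Proof of (a).* Let $\mathcal L=\{L_1,L_2,\dots\}$, and fix a distribution $\mu_l$ with support $L_l$ for each $l$. Choose times $0=T_0<T_1<\cdots$ with $n_{T_k}\ge128^k$. Let $S_k$ be the mass of $M$ at time $T_k$.

*Canaries.* For all $l$ and all $0\le j<k$, independently draw $c_{j,l,k}$ uniformly from a finite subset of $L_l\setminus\{1,\dots,k\}$ of size at least $16^kS_k$. Put
$$Q_{j,l}=\tfrac12\mu_l+\sum_{k>j}2^{j-k-1}\mathbf 1_{c_{j,l,k}} .$$
From time $T_k$ until the next stage, the generator releases
$$P_k=(1-2^{-k})E_k+2^{-k}Q_{k,l_k},$$
where the index $l_k$ and the estimate $E_k$ are chosen as follows.

*Stage $k$.* Start with $l_0=1$ and $E_0=\mu_1$. For $k\ge1$, abbreviate $c_j=c_{j,l_j,k}$ and compute
$$\hat W_j=\frac{M(c_j)}{P_j(c_j)},\qquad Y=M-\sum_{j<k}\hat W_jP_j,\qquad D_k=\{x\le k:Y(x)>2^{-k}\}.$$
Following Kleinberg and Mullainathan (2024), call $l\le k$ *critical* if $D_k\subseteq L_l$, and $L_l\subseteq L_{l'}$ for every $l'<l$ with $D_k\subseteq L_{l'}$. Let $l_k$ be the largest critical index, and let $E_k$ be the normalized restriction of $Y$ to $D_k$. If $D_k$ is empty or no index is critical, use $l_k=1$ and $E_k=\mu_1$. In every case $P_k$ has support $L_{l_k}$.

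*The shares are recovered.* Consider two events at stage $k$.

1. $\|\xi\|_\infty\le8^{-k}$. Since $\mathbb E\sum_x\xi(x)^2\le1/n_{T_k}$, this fails with probability at most $2^{-k}$.
2. Each $c_{j,l,k}$ with $j<k$ and $l\le k$ has mass at most $8^{-k}/S_k$ under $p$, under each $\mu_{l'}$, and under each $Q_{j',l'}$, where $l'\le k$, $j'<k$ and $j'\ne j$. Each of these distributions is independent of $c_{j,l,k}$, so the expected mass is at most $16^{-k}/S_k$. Thus the event fails with probability $O(k^42^{-k})$.

By Borel–Cantelli, almost surely both events hold for all large $k$. Fix such a $k$.

Each earlier estimate $E_{j'}$ is either $\mu_1$ or supported on $\{1,\dots,k\}$. Hence $P_{j'}(c_j)\le8^{-k}/S_k$ for $j'\ne j$, and (1) gives $|M(c_j)-W_jP_j(c_j)|\le2\cdot8^{-k}$. Since $P_j(c_j)\ge2^{-k-1}$, we obtain $|\hat W_j-W_j|\le4^{1-k}$. For large $k$, therefore,
$$\|Y-Ap\|_\infty\le k4^{1-k}+8^{-k}<2^{-k}. \tag{8}$$

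*Validity.* Let $\operatorname{supp}p=L_{l^*}$. By (8) and $A\ge1$, the set $D_k$ lies in $L_{l^*}$ and contains every $x\le k$ with $p(x)>2^{1-k}$. Hence each $l<l^*$ with $L_{l^*}\not\subseteq L_l$ satisfies $D_k\not\subseteq L_l$ for all large $k$. So $l^*$ is critical for all large $k$. Then $l_k\ge l^*$, and criticality of $l_k$ gives $L_{l_k}\subseteq L_{l^*}$.

*No collapse.* Again by (8),
$$\|Y\mathbf 1_{D_k}/A-p\|_1\le k2^{1-k}+p(\{x:x>k\})\longrightarrow0 .$$
Thus $E_k\to p$, and hence $P_k\to p$, in total variation. ∎

*Proof of (b).* Fix a distribution $\mu$ with support $\{4,5,\dots\}$. For $i\in\{1,2,3\}$, let $p_i$ be $(1-\eta)\mu$ plus mass $\eta/2$ on each element of $\{1,2,3\}\setminus\{i\}$. The adversary replays $\hat p_0$ with probability $1-a_t$. We may draw the seed from $\mu$, as this changes all probabilities by at most $m\eta$.

Condition on the seed and the coins. The release $\hat p_0$ omits exactly one of $1,2,3$. Call the other two $j$ and $k$, and let $\lambda>0$ be the smaller of their masses.

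The targets $p_j$ and $p_k$ differ only at $j$ and $k$. The squared Hellinger distance between the resulting laws of $x_t$ is always at most $\eta$. It is at most $a_t^2\eta^2/\lambda$ when $a_t\le\frac12$, which holds for all but finitely many $t$. The sum of these distances tends to zero as $\eta\to0$. The two streams are product measures, so their total variation distance also tends to zero.

No language of $\mathcal L_3$ is contained in the supports of both $p_j$ and $p_k$. Hence their conditional failure probabilities sum to at least $1-o(1)$. By dominated convergence, the three unconditional failure probabilities sum to at least $1-o(1)$. For small $\eta$, one of them is at least $1/4$. ∎

## 7 Deterministic Generation with Stochastic Replay

Both of our generators put randomness into the released model itself. The last theorem shows that this is necessary. In particular, the randomness of the seed cannot replace it.

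**Theorem 7.1 (Hardness of deterministic generation).** Suppose that all floors are at most $1-\gamma$, where $\gamma>0$.

- (a) For every deterministic generator for $\mathcal H_q$, there are a target and an adversary such that, almost surely, $\hat p_t$ does not converge to $p$ in total variation.
- (b) No deterministic generator properly generates $\mathcal L_3$ in the limit.

*Proof.* (a) There are countably many seeds. Let $Q_1,Q_2,\dots$ list at least two distinct members of $\mathcal H_q$, including every possible first release. Take $p\propto\sum_l2^{-l}U_lQ_l$, with the $U_l$ independent and uniform on $[0,1]$. Then $p\in\mathcal H_q$. The adversary draws $w$ uniformly from $[0,\gamma]$ and replays $\hat p_0$ with probability $w$ in every round.

Condition on the seed, say with $\hat p_0=Q_i$, and on all $U_l$ with $l\ne i$. Then $p=Q_i+y(\bar Q-Q_i)$. Here $\bar Q$ is the normalized mixture of the other terms, and $y$ is a smooth, strictly decreasing function of $U_i$. Almost surely $\bar Q\ne Q_i$, and $(y,w)$ has a joint density.

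Each later example has law $Q_i+(1-w)y(\bar Q-Q_i)$. Given the product $(1-w)y$, the stream is therefore independent of $y$, and the law of $y$ has no atoms. The limit of the releases, if it exists, is a function of the stream. It thus equals $p$ with probability zero. Fubini's theorem gives a fixed pair $(p,w)$ with the same property.

(b) Suppose that such a generator exists, and fix the seed $(4,\dots,4)$. By symmetry, assume that $\hat p_0$ omits $3$. Consider any target that omits $2$, with no replay. The generator succeeds on it, so some finite continuation $X$ of this seed makes it release a distribution $P$ that omits $2$.

Let $P^\circ$ be $P$ conditioned on $x\ne1$. For small $\eta>0$, define
$$p=(1-\eta)P^\circ+\eta\mathbf 1_1,\qquad\mu=(1-\eta)p+\eta\hat p_0,\qquad w=\frac{\mu(1)}{P(1)},\qquad p'=\frac{\mu-wP}{1-w}.$$
Choose $\eta$ so that $\eta,w\le\gamma$ and $w<(1-\eta)^2$. Then $p$ has support $\mathbb N\setminus\{2\}$, and $p'$ is a distribution with support $\mathbb N\setminus\{1\}$.

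For the target $p$, the adversary always replays $\hat p_0$ with probability $\eta$. For the target $p'$, it does the same until the fixed seed and $X$ have occurred, and afterwards replays $P$ with probability $w$. This history has positive probability in both cases, and after it both streams are i.i.d. from $\mu$. No release is valid for both targets. Hence the generator fails with positive probability for one of them. ∎

## 8 Discussion and Open Questions

Stochastic replay can be overcome without knowing the origin of any example, and its cost can be computed. The results suggest three lessons.

- *Watermarking.* It suffices to estimate the share of each release in the corpus. The pattern that does this can be as small as the release's own error bound. It need not stay secret after the release.
- *Tails.* Rare strings are usually seen as the first casualty of collapse. Here they also supply the measurements that prevent it, and vocabulary growth of order $\sqrt n$ is the threshold at which they suffice.
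- *Clean data.* A corpus collected before the first release reduces the replay penalty by the factor $R(m)$. It does not change the exponent of that penalty.

These conclusions depend on the model. The generator knows the floors, and in Section 4 it knows $q$. The adversary chooses which release to sample, but cannot edit or discard the sample. The lower bound concerns proper generators, and it uses the fact that an old release may stay in circulation indefinitely.

Several questions remain. We do not know whether the logarithmic factors in Theorem 4.1 can be removed, or whether the same law is attainable when $q$ is unknown. Our generators are information-theoretic, and efficient versions for autoregressive models would need further ideas. Finally, users select and paraphrase generated text before publishing it. It would be valuable to know how much selection the scaling law tolerates before the impossibility theorem of Racca et al. takes over.
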